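# The Energy–Delay Tradeoff for Identical Bursty Users Without Feedback: A Scaling Law Near the Shannon Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian multiple-access channel is shared by $K$ statistically identical users with Poisson packet arrivals. Each user knows only its own traffic and receives no feedback. The spectral efficiency is fixed, and the average energy per bit exceeds the Shannon limit by a small fraction of order $\varepsilon$. It is shown that the least average delay, over all codes, power and rate control policies and receivers, is within constant factors of

$$K\ln\Big(1+\frac1{K\varepsilon^2}\Big)+\min\Big\{\sqrt{K/\varepsilon},\ 1/\varepsilon\Big\}$$

mean interarrival times of the network. The lower bound holds for every $K$. The upper bound holds for $K\le e^{c/\varepsilon}$ and uses long packets, shared randomness and out-of-order delivery. As the population grows, the square-root law of a single link thus turns into an inverse-square law. The result also gives the spare capacity needed to meet an average delay constraint, which is of order $\sqrt K$ users for a fixed constraint.

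## 1. Introduction

A wireless terminal with bursty traffic must trade battery life against delay. When many terminals share a channel, their bursts tend to average out, and a scheduler that sees every queue can use this to save both energy and time. It is much less clear how much of the saving survives when each terminal acts alone.

Meshkati, Poor, Schwartz and Balan [1] study distributed power and rate control for Poisson users with average delay constraints. Each user picks one power and one rate, and the receiver uses matched filters. A user's quality of service (QoS) requirements then determine a "size," and a set of users can be admitted if their sizes sum to less than one. Each size includes a private margin for that user's bursts, so the margins add. We ask whether they must add. We keep the restriction that a user learns nothing about the traffic of the others, and we remove the restrictions on coding and reception. Our users follow a common protocol, and incentives are not considered.

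Energy–delay tradeoffs are best understood under central control. In [2], it is shown that on a single link an excess power $\varepsilon$ requires a delay of order at least $\varepsilon^{-1/2}$. This law is extended to multiuser downlinks in [3]. The closest work on the distributed problem is [4], which designs minimum-power schedulers for users who see only their own arrivals. There the delay constraint is a deadline, and every slot must be decodable whatever the other users do. In [5], layered coding with unknown user activity is studied within a single block, without queues. Queueing is combined with multiple-access coding in [6], where interference is treated as noise and feedback is available (see [7] for a survey). Energy per bit with many users is studied in [8] and [9], but without queueing delay.

For identical users without feedback and long packets, we determine the order of the optimal delay near the Shannon limit, for all populations up to $e^{c/\varepsilon}$. To our knowledge, its dependence on the population was not known. The lower bound allows any coding across time and any partial decoding. It rests on a covariance inequality for the receiver's equivocation. This uses a user-by-user decomposition in the spirit of the Efron–Stein inequality [10] and the area theorem [11], together with the convexity argument of [2]. The upper bounds use random tree codes [12], superposition [13], and an overlap of frames suggested by spatial coupling [14].

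Section 2 gives the model and Section 3 states the tradeoff. The lower bound is proved in Section 4, and matching power and rate control schemes are constructed in Section 5. Section 6 applies the result to admission control, and Section 7 concludes.

## 2. System Model

The users form the set $\mathcal K=\{1,\dots,K\}$, and time is divided into slots $t=1,\dots,N$. At the start of slot $t$, user $k$ receives $a_{k,t}$ packets. These counts are independent and Poisson with mean $1/K$. A slot is thus one mean interarrival time of the network.

Each slot contains $n$ complex channel uses, and the access point receives

$$Y_t=\sum_k X_{k,t}+Z_t\in\mathbb C^n ,$$

where the noise has independent $\mathcal{CN}(0,1)$ entries. Each packet consists of $M=\lceil ns/\ln2\rceil$ independent fair bits. The spectral efficiency $s>0$, in nats per channel use, is fixed throughout.

All parties share a random variable $\omega$ that is independent of the traffic and the noise. The signal $X_{k,t}$ is an arbitrary function of $\omega$ and of user $k$'s own arrival counts and packets up to slot $t$. After each slot, the access point may deliver packets in any order, giving the user, sequence number and contents of each. An error occurs if any delivered packet is wrong or has not yet arrived. Let $Q_t$ be the number of packets that have arrived but are undelivered after slot $t$.

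At total power $p$, the sum capacity in packets per slot is

$$R(p)=s^{-1}\ln(1+p).$$

The Shannon limit is therefore $P_0=e^s-1$. We specify the power budget $P$ by

$$R(P)=1+\varepsilon ,$$

so the energy per bit is $1+\Theta(\varepsilon)$ times its minimum.

A delay $D$ is *achievable* if, for every $N$ and every $p_e>0$, there are an $n$ and a code with error probability at most $p_e$ such that

$$\frac1{nN}\sum_{t,k}\mathbb E\|X_{k,t}\|^2\le P,\qquad \frac1N\sum_t\mathbb EQ_t\le D .$$

One packet arrives per slot on average, so the second quantity measures the average delay in slots, as in Little's law. Let $D^*(K,\varepsilon)$ be the infimum of the achievable delays.

The letters $c$ and $C$ denote positive constants that depend only on $s$ and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 3. The Energy–Delay Tradeoff

Define

$$\Psi(K,\varepsilon)=K\ln\Big(1+\frac1{K\varepsilon^2}\Big)+\min\Big\{\sqrt{K/\varepsilon},\ 1/\varepsilon\Big\}.$$

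**Theorem 1.** *For every $s>0$ there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$D^*(K,\varepsilon)\ge c\,\Psi(K,\varepsilon)\quad\text{for all }K\ge1,$$

$$D^*(K,\varepsilon)\le C\,\Psi(K,\varepsilon)\quad\text{for }1\le K\le e^{c/\varepsilon}.$$

The lower bound is Theorem 2 below. The upper bound follows from Theorem 3 when $K\le1/\varepsilon$ and from Theorem 4 otherwise. There are three regimes.

| Number of users | Order of $D^*$ |
|---|---|
| $1\le K\le 1/(\varepsilon\ln^2(1/\varepsilon))$ | $\sqrt{K/\varepsilon}$ |
| $1/(\varepsilon\ln^2(1/\varepsilon))\le K\le\varepsilon^{-2}$ | $K\ln(1+1/(K\varepsilon^2))$ |
| $\varepsilon^{-2}\le K\le e^{c/\varepsilon}$ | $\varepsilon^{-2}$ |

Informally, the regimes arise because the marginal energy of a packet exceeds its average energy. A user with steady traffic can pay for its own fluctuations at the marginal price, and only a second-order loss remains. A user that runs out of packets cannot do so, because it would need negative power. The resulting first-order fluctuation must be covered by spare capacity, unless each user holds enough packets to make running out rare.

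## 4. A Lower Bound for All Codes

Let $D$ be achievable and put $D'=D+1$. We expand $R$ about $P$:

$$R(p)=\kappa+\gamma p-b(p),\qquad \gamma=R'(P),\quad b(P)=0 . \tag{1}$$

For $\varepsilon\le1$ we have $c\le\kappa\le2$ and $b(p)\ge c\min\{(p-P)^2,|p-P|\}$. Also, $1-\gamma P=\kappa-\varepsilon$.

Fix the values of $\omega$ and of all arrival counts, and measure entropy in units of $M$ bits. Let $W_k^t$ denote the packets received by user $k$ up to slot $t$, and define

$$F_t=H(W_1^t,\dots,W_K^t\mid Y^t),\qquad e_{k,t}=H(W_k^t\mid Y^t).$$

Let $q_{k,t}$ be the mean of $\|X_{k,t}\|^2/n$ over the packet contents, and put $q_t=\sum_kq_{k,t}$. We regard these quantities as random variables, namely as functions of $\omega$ and the counts up to slot $t$. They have three properties.

First, $F_t-e_{k,t}$ is the entropy of the other users' packets given $Y^t$ and $W_k^t$. User $k$'s signal can then be subtracted. Hence

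$$F_t-e_{k,t}\ \text{ does not depend on the arrivals of user }k. \tag{2}$$

Second, let $h_2$ be the binary entropy function. Fano's inequality and the Cauchy–Schwarz inequality give, for $p_e\le1/2$,

$$\mathbb EF_t\le\sum_k\mathbb Ee_{k,t}\le\mathbb EQ_t+Kh_2(p_e)+\sqrt{p_e(N^2+N)} .$$

For each $N$ we choose $p_e$ so that the right side is at most $\mathbb EQ_t+1$.

Third, the users' signals are independent given $\omega$ and the counts. Slot $t$ therefore conveys at most $R(q_t)$ units of information. By (1),

$$F_t-F_{t-1}=\sum_k(a_{k,t}-\gamma q_{k,t})-\kappa+\Lambda_t,\qquad\text{where }\Lambda_t\ge b(q_t)\ge0 . \tag{3}$$

One of the last $\lceil\sqrt N\rceil$ slots has $\mathbb EF_t\le D'\sqrt N$, and $\mathbb EF_t$ grows by at most one per slot. Thus $\mathbb EF_N=o(N)$, and summing (3) gives $\sum_t\mathbb E\Lambda_t\le\varepsilon N+o(N)$.

Now fix $T$ and consider the window of slots $(t_0,t_0+T]$. Let $A_k$, $J_k$ and $\Lambda$ be the sums of $a_{k,t}$, $q_{k,t}$ and $\Lambda_t$ over the window, and put $e_k=e_{k,t_0+T}$. Write $\langle\cdot\rangle$ for the expectation averaged over $t_0=0,\dots,N-T$. As $N\to\infty$,

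$$\Big\langle\sum_ke_k\Big\rangle\le D'+o(1),\quad\Big\langle\sum_kJ_k\Big\rangle\le PT+o(1),\quad\langle\Lambda\rangle\le\varepsilon T+o(1). \tag{4}$$

**Lemma 1.** *Let $\chi_k=\chi(A_k)$ for a function $\chi$ with values in $\{0,1\}$. Put $\pi=\Pr\{\chi_k=0\}$ and $w=1+3\sqrt{K\pi(1-\pi)}$. Let $G$ be obtained by clipping $\sum_k(\chi_k-\mathbb E\chi_k)$ to $[-w,w]$ and then subtracting the mean. There is an $\alpha\in[8/9,1]$, depending only on $K$ and $\pi$, such that*

$$\mathbb E[\xi G]=\alpha\,\mathrm{Cov}(\xi,\chi_k) \tag{5}$$

*for every integrable function $\xi$ of $\omega$ and user $k$'s counts. Moreover,*

$$\sum_k\mathbb E[(A_k-\gamma J_k)G]\le\pi\sum_k\mathbb Ee_k+2w\,\mathbb E\Lambda . \tag{6}$$

*Proof.* By independence, (5) holds with $\alpha$ equal to the mean increase in $G$ when $\chi_k$ is changed from 0 to 1. This increase lies in $[0,1]$. It equals 1 when the sum of the other $\chi_j$ is within $w-1$ of its mean, which has probability at least $8/9$ by Chebyshev's inequality.

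Reveal $\chi_1,\dots,\chi_K$ in order. The martingale decomposition of $G$ is

$$G=\sum_k\alpha_k(\chi_k-1+\pi),$$

where $\alpha_k\in[0,1]$ depends only on $\chi_1,\dots,\chi_{k-1}$. By (2), the $k$th term is uncorrelated with $F_{t_0+T}-e_k$. That term is at most $\pi$, and $e_k\ge0$. Hence

$$\mathbb E[F_{t_0+T}G]\le\pi\sum_k\mathbb Ee_k .$$

Also, $F_{t_0}$ is independent of $G$, and $|G|\le2w$. To obtain (6), sum (3) over the window, multiply by $G$ and take expectations. ∎

**Theorem 2.** *For all $K$ and all $\varepsilon\le\varepsilon_0(s)$, we have $D^*(K,\varepsilon)\ge c\,\Psi(K,\varepsilon)$.*

*Proof.* First take $\chi_k=\mathbf 1\{A_k>0\}$, so that $\pi=e^{-T/K}$. The variable $\xi_k=A_k-\gamma J_k$ is nonpositive when $A_k=0$. Therefore

$$\mathrm{Cov}(\xi_k,\chi_k)=\pi\,\mathbb E\xi_k-\mathbb E[\xi_k;A_k=0]\ge\pi\,\mathbb E\xi_k .$$

Averaging (6) over $t_0$ and using (4) and (5), we obtain

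$$\tfrac89\,\pi T(\kappa-\varepsilon)\le\pi D'+2w\varepsilon T .$$

Take $\varepsilon\le\kappa/4$ and $T=\lceil3D'/\kappa\rceil\le CD'$. Then $\pi\kappa\le6\varepsilon w$. It follows that either $\pi\le12\varepsilon/\kappa$ or $\pi\kappa\le36\varepsilon\sqrt{K\pi(1-\pi)}$. In the first case $T\ge K\ln(\kappa/(12\varepsilon))$. In the second, $e^{T/K}-1\ge c/(K\varepsilon^2)$. For small $\varepsilon$, both cases give

$$D'\ge cK\ln\big(1+1/(K\varepsilon^2)\big). \tag{7}$$

Next take $T=K\mu$ for an integer $\mu\ge1$, and let $\chi_k=\mathbf 1\{A_k>\mu\}$. By Stirling's bound,

$$\mathrm{Cov}(A_k,\chi_k)=\mu\Pr\{A_k=\mu\}\ge\sqrt\mu/e .$$

Since $\mathbb EG=0$, we have $\sum_k\mathbb E[J_kG]\le2w\sum_t\mathbb E|q_t-P|$, with $t$ ranging over the window. Now $|p-P|\le C\big(\sqrt{b(p)}+b(p)\big)$. Jensen's inequality, (3) and (4) thus give

$$\Big\langle\sum_t|q_t-P|\Big\rangle\le CT\sqrt\varepsilon+o(1).$$

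As $w\le3\sqrt K$, (5) and (6) yield

$$cK\sqrt\mu\le D'+CK^{3/2}\mu\sqrt\varepsilon .$$

Let $c_1$ be a sufficiently small constant. If $K\varepsilon\le c_1$, the choice $\mu=\lfloor c_1/(K\varepsilon)\rfloor$ gives $D'\ge c\sqrt{K/\varepsilon}$. If $K\varepsilon>c_1$, then (7) already gives $D'\ge c/\varepsilon$, because its right side increases with $K$. Hence $D'\ge c\Psi$. Since $\Psi\ge\varepsilon^{-1/2}$, we may replace $D'$ by $D$ for small $\varepsilon$. ∎

## 5. Joint Power and Rate Control

Put $\eta=\varepsilon/4$ and define $P_1<P$ by $R(P_1)=1+3\eta$. In this section, $\kappa$, $\gamma$ and $b$ refer to the expansion (1) about $P_1$. Each scheme uses a small constant $\delta$ and a large constant $C_*$. We choose $\delta$, $C_*$ and $\varepsilon_0$ in that order, depending only on $s$.

We use two standard inequalities.

- *Marcinkiewicz–Zygmund.* For $p\ge2$, a sum of $m$ independent centered variables, each with $L^p$ norm at most $v$, has $L^p$ norm at most $C_pv\sqrt m$.
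- *Kingman* [15]. A random walk from zero whose independent, identically distributed steps have mean $-a<0$ and variance $v^2$ has expected supremum at most $v^2/(2a)$.

### 5.1 Coding

A *schedule* gives user $k$ a rate $x_{k,t}\ge0$ and a power $q_{k,t}\ge0$ in slot $t$, determined by $\omega$ and its own counts so far. The user feeds $\lceil Mx_{k,t}\rceil$ bits to its encoder. For $S\subseteq\mathcal K$, let $x_t(S)$ and $q_t(S)$ be the sums over $S$, and define the overload

$$\Gamma_t(S)=x_t(S)-R(q_t(S)).$$

A *chain* is a sequence $S_1\subseteq\dots\subseteq S_t\subseteq\mathcal K$.

**Lemma 2.** *Fix $K$, $N$ and a schedule. There are codes with the scheduled average power up to $o(1)$ for which the following holds with probability tending to one as $n\to\infty$. After each slot $t$, the receiver knows all counts so far. It also recovers all bits fed in up to slot $t_0\le t$, provided that*

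$$\sum_{i\le t}\Gamma_i(S_i)<0\quad\text{for every chain with }S_{t_0}\ne\emptyset. \tag{8}$$

*Proof.* Give each user $\lceil\sqrt n\rceil$ private channel uses per slot, in which it repeats its count as an amplitude. This reveals the counts and the schedule at a cost of $o(n)$ in time and energy. By dominated convergence, we may now fix the schedule.

In the rest of slot $i$, user $k$ sends a codeword with independent $\mathcal{CN}(0,q_{k,i})$ entries. An independent codeword is drawn, using $\omega$, for each value of the entire bit string fed in during slots $1,\dots,i$. The receiver lists a candidate tuple of strings if, for every $i\le t$ and every $S$, the information density between the codewords of $S$ and $Y_i$, given the other codewords, is at least $nsR(q_i(S))-n^{3/4}$ nats. By Chebyshev's inequality, the true tuple is listed with probability tending to one.

For a false candidate, let $S_i$ be the set of users whose strings are wrong by slot $i$. These sets form a chain, and at most $\exp(ns\sum_ix_i(S_i)+O(1))$ candidates have a given chain. The false codewords are independent of everything transmitted. By Markov's inequality for the likelihood ratio, each such candidate is listed with probability at most $\exp(-ns\sum_iR(q_i(S_i))+o(n))$. Under (8), a union bound shows that all listed candidates are correct up to slot $t_0$, with probability tending to one. ∎

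The exceptional event adds only $o(1)$ to $\mathbb EQ_t$, so we ignore it below. The next lemma controls all subsets of users within one slot.

**Lemma 3.** *There are $\delta_0,c_0\in(0,1)$, depending only on $s$, with the following property. Suppose that $|x(\mathcal K)-1|\le\delta_0$ and $|q_k-P_0x_k|\le\delta_0x_k$ for all $k$. Then $h=\Gamma(\mathcal K)$ satisfies $|h|\le c_0/20$, and*

$$\Gamma(S)\le uh-c_0u(1-u),\qquad u=x(S)/x(\mathcal K).$$

*Proof.* For small $\delta_0$, the total power $q=q(\mathcal K)$ lies in $[P_0/2,2P_0]$. Strong concavity gives $R(uq)\ge uR(q)+2c_0u(1-u)$ for some $c_0$ depending only on $s$. Also,

$$|q(S)-uq|=|(1-u)q(S)-u\,q(\mathcal K\setminus S)|\le4\delta_0u(1-u).$$

Since $R$ is Lipschitz and $R(P_0)=1$, both claims hold once $\delta_0$ is small enough. ∎

### 5.2 Small and moderate populations

In the first scheme, each user holds about $\ell$ packets and varies its rate by a fraction of about $1/\ell$. The variations of different users mostly cancel. The curvature of $R$ still leaves a small random overload, which can last about $K\ell^2$ slots and would hold up all traffic. We confine this overload to a weak second layer that carries only a fraction $O(1/\ell)$ of the packets.

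**Theorem 3.** *For all $K$ and all $\varepsilon\le\varepsilon_0(s)$,*

$$D^*(K,\varepsilon)\le C\big(\sqrt{K/\varepsilon}+K\ln(1/\varepsilon)\big).$$

*Proof.* Let $\ell=\lceil C_*\max\{(K\varepsilon)^{-1/2},\ln(1/\varepsilon)\}\rceil$, and group the slots into frames of length $\tau=K\ell^2$. We show that $\mathbb EQ_t\le CK\ell$ for every $t$.

*Step 1: rate control.* Consider one user, and let $a(r)$ be its count in the $r$th slot of frame $j$. Starting from $U_j(0)=0$, define

$$U_j(r)=U_j(r-1)+a(r)-\frac{1-d(r)}K,\qquad m_j(r)=\max_{0\le r'\le r}(-U_j(r')),$$

$$d(r)=\min\Big\{\delta,\ \frac{\ell}{[(\ell-m_j(r-1))^+]^2}\Big\},$$

where $\ell/0=\infty$. The slowdown $d(r)$ is nondecreasing within the frame, and $U_j$ falls by at most one per slot.

Once $d\ge d_0>0$, the process $e^{-d_0U_j}$ is a supermartingale, because $e^{-d_0}-1+d_0-d_0^2\le0$. A further fall by $z$ then has probability at most $e^{-d_0z}$. For $d$ to exceed $4^{i+1}/\ell$, where $i\ge0$, the variable $m_j$ must pass from $\ell(1-2^{-i})$ to $\ell(1-2^{-i-1})$ while $d\ge4^i/\ell$. This has probability at most $\exp(1-2^{i-1})$. Consequently,

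$$\|d(\tau)\|_{24}\le C/\ell,\qquad\|U_j(r)\|_{24}\le C\ell,\qquad\Pr\{m_j(\tau)\ge\ell+1+z\}\le e^{-\delta z}. \tag{9}$$

Let $V_j$ be $U_j(\tau)$ clipped to $[-2\ell,2\delta\ell^2]$, with $V_0=0$, and let $\zeta_j=U_j(\tau)-V_j$. A tilde will denote subtraction of the mean. Split each slot of frame $j$ into two halves, and set

$$(\sigma,y)=(+1,\ 2\tilde V_{j-1}/\ell^2)\ \text{ in the first half},\qquad(\sigma,y)=(-1,\ 2\tilde d(r))\ \text{ in the second}.$$

In each half, the user transmits at rate $(1+\eta+\sigma y)/K$ packets per slot. In any half-slot, the values $y_1,\dots,y_K$ of the different users are independent. By (9), there is a $\beta=C/\ell$, with $C$ independent of $C_*$, such that

$$\mathbb Ey_k=0,\qquad y_k\ge-\beta,\qquad\|y_k\|_{24}\le\beta,\qquad|y_k|\le5\delta. \tag{10}$$

*Step 2: the buffer.* The rate will be divided between two layers. Whenever a layer needs more bits, it takes a whole packet from the user's buffer, or a dummy packet if the buffer is empty. The receiver can track this process from the counts.

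At the $r$th slot $t$ of frame $j$, cumulative arrivals minus cumulative rate equal

$$B(t)=\tilde U_j(r)+(1-r/\tau)\tilde V_{j-1}+\sum_{i<j}\tilde\zeta_i-\eta t/K .$$

The buffer holds at most $2+\max_{0\le t'\le t}(B(t)-B(t'))$ packets.

Put $\xi_i=|\tilde\zeta_i|+(m_i(\tau)-2\ell)^+$. These variables are independent and identically distributed. Clipping from above requires more than $(1+\delta)\ell^2$ arrivals in a frame. The Poisson tail bound and (9) therefore give $\mathbb E\xi_i^2\le Ce^{-c\ell}\le\eta^2/4$.

If $t'$ lies in frame $j'$, then

$$B(t)-B(t')\le|\tilde U_j(r)|+|\tilde V_{j-1}|+C\ell+\sum_{i=j'}^j\xi_i-\eta\ell^2(j-j'-1)^+ .$$

Set aside $\xi_j$ and $\xi_{j-1}$, and apply Kingman's bound to the steps $\xi_i-\eta\ell^2$. The mean buffer content is at most $C\ell$.

*Step 3: power control and the strong layer.* Lemma 2 applies equally to half-slots, since halving all terms does not affect (8). Fix a half-slot, and put $\bar y=K^{-1}\sum_ky_k$ and $\Pi_0=16\beta/\gamma$. User $k$ has total power $(P_1+\sigma y_k/\gamma)/K$, so the mean total power is $P_1$. It gives $(\Pi_0+y_k/\gamma)/K$ to the weak layer and the remainder to the strong layer. For small $\delta$ and $\varepsilon$, both parts are positive, and the total weak power $\Pi=\Pi_0+\bar y/\gamma$ is at most one.

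The receiver first decodes the strong layer, treating the Gaussian codewords of the weak layer as noise. The sum capacity for this step is

$$g(\bar y)=R(P_1+\sigma\bar y/\gamma)-R(\Pi_0+\bar y/\gamma).$$

The first argument exceeds the second and $R''$ is increasing, so $g$ is *convex*. Give user $k$ the rates

$$\frac{g(0)+g'(0)y_k-\eta}K\ \ \text{(strong)},\qquad\frac{R(\Pi_0)+R'(\Pi_0)y_k/\gamma-\eta}K\ \ \text{(weak)}.$$

They sum to $(1+\eta+\sigma y_k)/K$, as required. Both are positive, since $y_k\ge-\beta$ and $\eta/\beta\to0$ as $\varepsilon\to0$.

By convexity, the strong layer has total overload at most $-\eta$. Its rates, and its powers divided by $1+\Pi$, satisfy the hypothesis of Lemma 3. Every nonempty subset therefore has negative overload. The strong layer is thus decoded and subtracted in every half-slot.

*Step 4: the weak layer.* For $S\subseteq\mathcal K$, put $u=|S|/K$ and $v=\sum_{k\in S}y_k/(K\gamma)$. The overload of the weak layer is

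$$\Gamma(S)=uR(\Pi_0)+R'(\Pi_0)v-u\eta-R(u\Pi_0+v).$$

On $[0,1]$ we have $1/(4s)\le-R''\le1/s$. Hence

$$R(u\Pi_0+v)\ge uR(\Pi_0)+\frac{u(1-u)\Pi_0^2}{8s}+R'(u\Pi_0)v-\frac{v^2}{2s}.$$

Moreover, $0\le R'(u\Pi_0)-R'(\Pi_0)\le(1-u)\Pi_0/s$, and $v\ge-u\Pi_0/16$ by (10). Therefore

$$\Gamma(S)\le-u\eta-\frac{u(1-u)\Pi_0^2}{16s}+\frac{v^2}{2s}.$$

Let $\nu=K^{-1}\sum_ky_k^2$. The Cauchy–Schwarz inequality gives $(\gamma v-u\bar y)^2\le u(1-u)\nu$, and so

$$\Gamma(S)\le u(\Delta-\eta),\qquad\Delta=\frac{\bar y^2+(\nu-16\beta^2)^+}{s\gamma^2}. \tag{11}$$

Since $\mathbb E\nu\le\beta^2$, we have $(\nu-16\beta^2)^+\le(\nu-\mathbb E\nu)^2/\beta^2$. The Marcinkiewicz–Zygmund inequality and (10) give $\|\Delta\|_6\le C\beta^2/K$. This is at most $\eta/4$ when $C_*$ is large.

Now index time by half-slots. Call $t$ *clear* if $\sum_{i=t'}^t(\Delta_i-\eta)<0$ for all $1\le t'\le t$. Along a chain, $u$ is nondecreasing. By (11) and summation by parts, (8) holds with $t_0=t$ at each clear time, so all weak-layer bits are then recovered.

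Suppose that no time in $[i,t]$ is clear. Joining intervals backwards from $t$ gives an interval $[t',t]$, with $t'\le i$, on which the sum of $\Delta-\eta$ is nonnegative. If this interval meets $f\ge4$ frames, the sum of $\Delta$ over those frames is at least $\eta f\tau$, whereas its mean is at most $\eta f\tau/2$. The sums over odd frames are independent, as are those over even frames. A sixth-moment bound shows that this event has probability at most $Cf^{-3}$.

Summing over longer intervals, bits fed in $f$ frames ago remain undecoded with probability at most $Cf^{-2}$. The total weak rate has $L^6$ norm at most $C\beta$. By Hölder's inequality, the mean number of undelivered packets in the two layers is at most

$$CK+C\beta\tau\Big(1+\sum_{f\ge1}f^{-5/3}\Big)\le CK\ell ,$$

where $CK$ accounts for partly transmitted packets. Adding the $K$ buffers completes the proof. ∎

### 5.3 Large populations

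When $K$ approaches $\varepsilon^{-2}$, users are often without packets. They then have little power with which to repair an earlier overload. The second scheme sends each batch over two frames, which passes an overload forward until it meets spare capacity.

**Theorem 4.** *For $\varepsilon\le\varepsilon_0(s)$ and $1/\varepsilon\le K\le e^{c/\varepsilon}$,*

$$D^*(K,\varepsilon)\le CK\ln\big(1+1/(K\varepsilon^2)\big).$$

*Proof.* Use frames of length $\tau=\lceil C_*K\ln(1+1/(K\varepsilon^2))\rceil$, and put $\mu=\tau/K$. We show that $\mathbb EQ_t\le C\tau$.

*Step 1: the schedule.* Let $A_{k,j}$ be user $k$'s count in frame $j$, and let $A_j=\sum_kA_{k,j}$. We call these packets *batch* $j$. Dummy batches $0$ and $-1$, with the same law, are generated from $\omega$. Define

$$\psi(a)=(a-\mu)\mathbf 1\{|a-\mu|\le\delta\mu\},\qquad\phi(a)=b_0a+(\gamma^{-1}-b_0)\psi(a),$$

where $b_0$ is chosen so that $\mathbb E\phi(A_{k,j})=P_1\mu$. Then $b_0=P_1+O(\delta)$ and $\phi(a)=(P_1+O(\delta))a$.

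Batch $j$ is fed in evenly over frames $j+1$ and $j+2$. During frame $i$, user $k$ has rate and power

$$x_k=\frac{A_{k,i-1}+A_{k,i-2}}{2\tau},\qquad q_k=\frac{\phi(A_{k,i-1})+\phi(A_{k,i-2})}{2\tau}.$$

Every user also adds a *reserve* of $(P-P_1)/(2K)$ to its power. The mean total power is less than $P$.

Call batch $j$ *normal* if $|A_j-\tau|\le\delta\tau$, and call a frame normal if both of its batches are. With $\Phi_j=\sum_k\phi(A_{k,j})$, define

$$z_j=\begin{cases}A_j-\tau R(\Phi_j/\tau)&\text{if batch $j$ is normal,}\\A_j+5\tau&\text{otherwise,}\end{cases}\qquad w_i=\frac{z_{i-1}+z_{i-2}}2 .$$

*Step 2: an exponential moment.* Let $\theta=4/(\varepsilon\tau)$, and note that $\theta\le C/C_*$. We claim that

$$\mathbb Ee^{\theta z_j}\le1/2. \tag{12}$$

Let $a$ be Poisson with mean $\mu$, and put $\zeta=a-\mu-\psi(a)$ and $\theta_0=\delta/18$. Then

$$\mathbb E\big[\zeta^2e^{\theta_0|\zeta|}\big]\le C\mu e^{-c\mu}.$$

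For $\mu\le1$, this follows by direct summation. For $\mu\ge1$, use $\zeta^2e^{\theta_0|\zeta|}\le Ce^{3\theta_0|a-\mu|-\theta_0\delta\mu}$ and $\mathbb Ee^{3\theta_0|a-\mu|}\le2e^{9\theta_0^2\mu}$.

Let $\Xi$ be the sum of $\zeta-\mathbb E\zeta$ over the users in batch $j$. Since $\ln\mathbb Ee^{v(\zeta-\mathbb E\zeta)}\le\mathbb E[e^{v\zeta}-1-v\zeta]$, we obtain

$$\ln\mathbb Ee^{v\Xi}\le Cv^2\tau e^{-c\mu}\qquad(|v|\le\theta_0). \tag{13}$$

The definition of $\phi$ gives $\gamma(\Phi_j-\tau P_1)=A_j-\tau-(1-\gamma b_0)\Xi$. Hence $\Pr\{|\Phi_j-\tau P_1|\ge v\}\le Ce^{-cv^2/\tau}$ for $0\le v\le\tau$. For a normal batch, $|\Phi_j-\tau P_1|\le\tau$, and (1) gives

$$z_j\le-3\eta\tau+(1-\gamma b_0)\Xi+\frac{(\Phi_j-\tau P_1)^2}{2s\tau}. \tag{14}$$

With $c$ as in (13) and $cC_*\ge1$, the choice of $\tau$ ensures that

$$\varepsilon^2\tau e^{c\mu}\ge K\varepsilon^2(e^{c\mu}-1)/c\ge C_* .$$

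For large $C_*$, each of the last two terms of (14) therefore has exponential moment at most 2 at parameter $2\theta$, on the event that the batch is normal. By the Cauchy–Schwarz inequality, normal batches contribute at most $2e^{-3}$ to (12). Abnormal batches contribute at most $Ce^{C\theta\tau-c\tau}$, which is small. This proves (12).

The $z_j$ are independent, and each has coefficient at most one in any sum of distinct $w_i$. Jensen's inequality thus gives, for every finite set $\mathcal T$ of frames,

$$\mathbb E\exp\Big(\theta\sum_{i\in\mathcal T}w_i\Big)\le2^{-|\mathcal T|}. \tag{15}$$

*Step 3: chains.* Within each frame, replace the sets of a chain by the one with the largest overload. This preserves nesting and cannot decrease the sum in (8). To recover all frames before $j_0$ at the end of frame $j\ge j_0$, it is therefore enough to check chains that are constant on frames and have $S_{j_0}\ne\emptyset$.

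Consider such a chain, and let $I\supseteq[j_0,j]$ be the interval of frames on which it is nonempty. In a normal frame, put $u_i=x_i(S_i)/x_i(\mathcal K)$. Let $\mathcal T\subseteq I$ consist of the abnormal frames and the normal frames with $u_i\ge0.9$. An *exit* is an $i\in\mathcal T$ with $i<j$ and $i+1\notin\mathcal T$. We claim that

$$\tau\sum_{i\in I}\Gamma_i(S_i)\le\sum_{i\in\mathcal T}w_i-\frac{c_0\tau}{100}\,\#\{\text{exits}\}-\rho\tau|I|,\qquad\rho=\frac{c\varepsilon}K . \tag{16}$$

In an abnormal frame, $w_i\ge\tau x_i(\mathcal K)+1.5\tau$. This covers its overload, a possible exit, and the term $\rho\tau$.

In a normal frame, the reserve power lowers the overload by at least $\rho$. Without the reserve, Lemma 3 applies, and concavity of $R$ gives $\tau h\le w_i$. If $u_i\ge0.9$, the lemma bounds the overload by $h$. If $u_i<0.9$, it bounds the overload by $-c_0u_i/20$.

Finally, suppose that a normal frame $i$ is an exit. Frame $i+1$ is then normal and shares a batch with frame $i$. The set $S_i$ holds at least $(1-\delta)\tau-0.2(1+\delta)\tau$ packets of that batch. For $\delta\le1/4$ this gives $u_{i+1}\ge0.2$, so frame $i+1$ supplies the term $-c_0\tau/100$. This proves (16).

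*Step 4: the delay.* Call $j$ *renewing* if every sum of consecutive $w_i$ ending at $j$ is nonpositive. Fix $j_0$ and $m\ge0$, and consider two events.

The first is that no $j\in[j_0+m,j_0+2m]$ is renewing. Then some interval of more than $m$ frames ending at $j_0+2m$ has positive sum. By (15), this has probability at most $2^{-m}$.

The second is that, for some interval $I\supseteq[j_0,j_0+m]$ and some nonempty $\mathcal T\subseteq I$,

$$\sum_{i\in\mathcal T}w_i\ge\frac{c_0\tau}{100}\,\mathrm{runs}(\mathcal T)+\rho\tau|I| ,$$

where $\mathrm{runs}(\mathcal T)$ is the number of maximal intervals in $\mathcal T$. Put $\vartheta=e^{-\theta c_0\tau/100}=e^{-c_0/(25\varepsilon)}$. A run is specified by its start and its length, so

$$\sum_{\emptyset\ne\mathcal T\subseteq I}2^{-|\mathcal T|}\vartheta^{\mathrm{runs}(\mathcal T)}\le(1+\vartheta)^{|I|}-1\le|I|\,\vartheta e^{\vartheta|I|}.$$

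There are at most $r$ choices of $I$ with $|I|=r$, and $\theta\rho\tau=c/K$. Assume that $K^5\vartheta\le1$, which is the stated restriction on $K$. By (15), for small $\varepsilon$ the second event has probability at most

$$\vartheta\sum_{r>m}r^2e^{(\vartheta-c/K)r}\le C\vartheta K^3e^{-cm/K}.$$

If neither event occurs, choose a renewing $j\in[j_0+m,j_0+2m]$. In (16), a run ending at $j$ has nonpositive sum and can be discarded. Every other run ends in an exit, so the right side is negative. All frames before $j_0$ are thus recovered by the end of frame $j_0+2m$.

Apply this with $j_0=j'+3$ to each batch $j'$. Since $\|A_{j'}\|_2\le2\tau$, the Cauchy–Schwarz inequality gives

$$\mathbb EQ_t\le C\tau\Big(1+\sum_{m\ge0}\big(2^{-m}+C\vartheta K^3e^{-cm/K}\big)^{1/2}\Big)\le C\tau\big(1+\sqrt{\vartheta K^5}\big)\le C\tau .\qquad∎$$

## 6. Admission Control

Suppose that each user generates $\lambda$ packets per second and requires an average delay of at most $D_0$ seconds. With $L=\lambda D_0$, this is a delay of $KL$ slots. The sum capacity must exceed the offered load by the traffic of

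$$\Sigma(K,L)=K\inf\{\varepsilon>0:\ D^*(K,\varepsilon)\le KL\}$$

users. This is the network capacity that an admission rule must give up in order to meet the delay constraint.

**Theorem 5.** *Fix $s$. For every fixed $L>0$, $\Sigma(K,L)=\Theta(\sqrt K)$ as $K\to\infty$. Moreover, there is an $L_0$ such that, for all $L\ge L_0$ and all $K\ge1$,*

$$c\big(\sqrt K\,e^{-CL}+L^{-2}\big)\le\Sigma(K,L)\le C\big(\sqrt K\,e^{-cL}+L^{-2}\big).$$

*Proof.* Suppose that $D^*(K,\varepsilon)\le KL$. If $\varepsilon>\varepsilon_0$, the lower bounds are immediate. Otherwise, Theorem 1 gives

$$\ln\big(1+1/(K\varepsilon^2)\big)\le CL,\qquad\min\{(K\varepsilon)^{-1/2},(K\varepsilon)^{-1}\}\le CL .$$

The first inequality gives $K\varepsilon\ge\sqrt Ke^{-CL}$. The second gives $K\varepsilon\ge cL^{-2}$ for $L\ge1$.

For the upper bound with fixed $L$, take $\varepsilon=A/\sqrt K$ with $A$ large in terms of $s$ and $L$. For the uniform bound, take $\varepsilon=K^{-1/2}e^{-L/A}+A/(KL^2)$, with $A$ large in terms of $s$, and then choose $L_0$. In the stated ranges, both choices satisfy $\varepsilon\le\varepsilon_0$, $K\le e^{c/\varepsilon}$ and $C\Psi\le KL$. Theorem 1 then applies. ∎

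The table compares four ways of carrying the same traffic when $L\ge L_0$. The first row follows from the equilibrium rate in [1], at which each user's goodput exceeds its source rate by a fraction between $1/(2L)$ and $1/L$. The second and fourth rows follow from Theorem 1 with one user.

| System | Spare capacity, in users |
|---|---|
| One fixed rate per user, as in [1] | $\Theta(K/L)$ |
| $K$ separate bands, each an optimal one-user system | $\Theta(K/L^2)$ |
| Optimal system without coordination | $\Theta\big(\sqrt K\,e^{-\Theta(L)}+L^{-2}\big)$ |
| One transmitter holding all the queues | $\Theta(1/(KL^2))$ |

The delay margins of uncoordinated users therefore need not add. For a fixed QoS requirement, they combine like independent standard deviations. Once $L$ exceeds a sufficiently large multiple of $1+\ln K$, all $K$ users together need, up to a constant factor, only the margin of a single user.

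## 7. Conclusions

We have determined the order of the least average delay for identical Poisson users on a Gaussian multiple-access channel without feedback. The result holds near the Shannon limit, at fixed spectral efficiency, for up to $e^{c/\varepsilon}$ users. Uncoordinated users can obtain a large statistical multiplexing gain, but their delay grows from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-2}$ as the same traffic is divided among more of them.

The constants have not been determined, and the upper bounds rely on long packets, shared randomness and out-of-order delivery. Unequal users, short packets and in-order delivery remain open.

## References

[1] F. Meshkati, H. V. Poor, S. C. Schwartz and R. V. Balan, "Energy-efficient power and rate control with QoS constraints: A game-theoretic approach," *Proc. IWCMC*, 2006. arXiv:cs/0604082.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

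[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] S. Kapoor, S. Sreekumar and S. R. B. Pillai, "Distributed scheduling in multiple access with bursty arrivals under a maximum delay constraint," arXiv:1602.00883.

[5] P. Minero, M. Franceschetti and D. N. C. Tse, "Random access: An information-theoretic perspective," arXiv:0912.3264.

[6] İ. E. Telatar and R. G. Gallager, "Combining queueing theory with information theory for multiaccess," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[7] A. Ephremides and B. Hajek, "Information theory and communication networks: An unconsummated union," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] Y. Polyanskiy, "A perspective on massive random-access," *Proc. IEEE ISIT*, 2017.

[9] J. Ravi and T. Koch, "Scaling laws for Gaussian random many-access channels," arXiv:2012.10350.

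[10] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[11] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] C. Chang and A. Sahai, "Sequential random coding error exponents for multiple access channels," *Proc. WirelessCom*, 2005.

[13] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
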